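\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ID}{\operatorname{ID}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\MWC}{\mathsf{MWC}}
\newcommand{\apxMWC}{\mathsf{Apx}\text{-}\mathsf{MWC}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SSSP}{\mathsf{SSSP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Distributed Minimum Weight Cycle Approximation:\\
Directed Graphs and the Limits of Universal Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

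\begin{abstract}
We take up two open questions of Chang et al.\ (2026) on approximating the \emph{Minimum Weight Cycle} ($\MWC$) in the $\CONGEST$ model.

For \emph{directed} weighted graphs and every constant integer $k\geq2$, we give a randomized $O(k\log k)$-approximation in
$O\big(n^{1/k}(\sqrt n+D+n^{2/5}D^{2/5})\big)$
rounds on networks with $n$ nodes and hop diameter $D$. The best published bound for any constant ratio was $\tilde O(n^{2/3}+D)$. For networks with $D\leq n^{1/4}$, the worst-case exponent of $n$ at a large constant ratio $\alpha$ therefore lies between $\frac12+\Omega(\frac1\alpha)$ and $\frac12+O(\frac{\log\alpha}{\alpha})$. On these networks, this proves the conjectured directed tradeoff up to a factor $O(\log k)$ in the ratio. We do not prove the exact conjecture.

For \emph{undirected} weighted graphs, we prove that no \emph{universally optimal} algorithm exists for any constant ratio $\alpha>2$. For every algorithm there is a network of diameter at most $3$ on which it is polynomially slower than an algorithm tailored to that network, although the tailored algorithm must handle all edge weights. Universal optimality also fails for every growing ratio $\alpha=o(\log n/\log\log n)$.
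\end{abstract}

\tableofcontents

\section{Introduction}

The \emph{Minimum Weight Cycle} ($\MWC$) problem asks for a lightest cycle of a graph $G=(V,E)$. We consider it in the $\CONGEST$ model~\cite{Pel00}, where $G$ is also the communication network. In one round, $O(\log n)$ bits can cross each edge in each direction, whatever the orientation of the edge. We write $n=|V|$, and $D$ for the hop diameter of the underlying undirected graph. Weights are positive integers of size $n^{O(1)}$, and $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide powers of $\log n$.

Let $\OPT$ be the minimum weight of a cycle. In the problem $\alpha$-$\apxMWC$, the nodes must select a cycle of weight at most $\alpha\cdot\OPT$, or report that there is no cycle. Each node must learn the weight of the selected cycle and which of its own edges the cycle uses.

Chang, Chen, Dey, Jiang, Mishra, Nguyen, and Yang~\cite{CCD26} recently obtained a nearly tight worst-case tradeoff between rounds and ratio for undirected weighted graphs. They conjectured that directed graphs obey the same tradeoff, and they asked whether one algorithm can be optimal on every individual network. This paper is about these two questions.

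\subsection{Prior Work}

\paragraph{Undirected weighted graphs.}
Constant ratios below $2$ require $\tilde\Omega(n)$ rounds~\cite{MR24}. For real $k\geq(1+\sqrt5)/2$, the algorithm of~\cite{CCD26} achieves ratio $k+1$ in $\tilde O(n^{\frac{k+1}{2k+1}}+D)$ rounds. Its starting point is a reduction to $\tilde O(n^{1/k})$ approximate single-source shortest path (SSSP) computations, based on the decomposition of Miller, Peng, and Xu~\cite{MPX13}. For integer $k$, and assuming the Erd\H{o}s girth conjecture, constant ratios below $k+1$ require $\tilde\Omega(n^{\frac{k+1}{2k+1}})$ rounds even when $D=O(\log n)$~\cite{CCD26,CLM26}.

\paragraph{Directed graphs.}
Manoharan and Ramachandran~\cite{MR24} gave a $(2+\epsilon)$-approximation in $\tilde O(n^{4/5}+D)$ rounds. Chechik, Lifshitz, and Mukhtar~\cite{CLM26} improved this to $\tilde O(n^{2/3}+D)$. To our knowledge, no faster algorithm has been published for any constant ratio.

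The lower bound above also holds for directed graphs, and it has an unconditional form. Given any bipartite graph with $q$ vertices per side, $M\geq q$ edges, and girth above $2k$, the construction of~\cite{CCD26} shows that constant ratios below $k+1$ require $\tilde\Omega(M)$ rounds on networks with $\Theta(qM)$ nodes and $D=O(\log n)$. Random graphs attain $M=\Omega(q^{1+1/(2k)})$~\cite{Erd59}, which gives the lower bound
\begin{equation}\label{eq:known-lower}
    \tilde\Omega\big(n^{\frac12+\frac1{8k+2}}\big).
\end{equation}

Known directed low-diameter decompositions lose a factor $\log\log n$~\cite{HHWZ25}, so substituting them into the undirected algorithm does not give a constant ratio. For this reason, the authors of~\cite{CCD26} ask for a weaker decomposition that only has to capture light cycles and can be computed distributedly.

\paragraph{Universal optimality.}
Minimum spanning tree, approximate SSSP, and approximate minimum cut have algorithms that are near-optimal on every network when the topology is known in advance~\cite{HWZ21}. Approximate versions of this guarantee hold without such knowledge~\cite{HRG22}. The reduction from $\MWC$ to SSSP led~\cite{CCD26} to ask for universally optimal algorithms for $\apxMWC$, particularly at ratios where the worst-case complexity exceeds $\tilde\Theta(\sqrt n+D)$.

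\subsection{Our Contributions}

\paragraph{Directed graphs.}
We reduce directed $\apxMWC$ to directed SSSP. Let $\SSSP(n,D)$ bound the rounds needed to compute exact distances from one source, with high probability, in directed networks with at most $n$ nodes, hop diameter at most $D$, and non-negative polynomially bounded integer weights.

\begin{theorem}[Directed upper bound]\label{thm:directed}
For every constant integer $k\geq2$, the $O(k\log k)$-$\apxMWC$ problem in directed weighted graphs can be solved with high probability in
\[
    \tilde O\left(n^{\frac12+\frac1k}+D+n^{\frac1k}\cdot\SSSP\big(n^{1+\frac1k},\,2D+2\big)\right)
\]
rounds of the $\CONGEST$ model. The constant in the approximation ratio is absolute.
\end{theorem}

\begin{corollary}\label{cor:directed}
For every constant integer $k\geq2$, directed weighted $O(k\log k)$-$\apxMWC$ can be solved with high probability in $O\big(n^{1/k}(\sqrt n+D+n^{2/5}D^{2/5})\big)$ rounds. If $D\leq n^{1/4}$, it can be solved in $O(n^{\frac{k+1}{2k+1}})$ rounds.
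\end{corollary}

Together with~\eqref{eq:known-lower}, this places the worst-case complexity of a large constant ratio $\alpha$ over networks with $D\leq n^{1/4}$ between
\[
    n^{\frac12+\Omega(1/\alpha)}
    \qquad\text{and}\qquad
    n^{\frac12+O((\log\alpha)/\alpha)},
\]
without any conjecture. In particular, the directed exponent tends to $1/2$, as the undirected one does.

The result falls short of the conjecture of~\cite{CCD26} in two ways. The ratio is $O(k\log k)$ instead of $k+1$, and we state the conjectured round bound only for $D\leq n^{1/4}$. Some dependence on a directed primitive is unavoidable, because any approximation decides whether $x$ reaches $y$ in an acyclic graph: add a path of fresh nodes from $y$ to $x$, simulated along a BFS tree.

\paragraph{Universal optimality.}
Our answer to the second question is negative. A \emph{network} is a connected undirected graph with node identifiers, and the \emph{input} is its weight function. Call an algorithm $\mathcal A$ \emph{correct} if it solves $\alpha$-$\apxMWC$ with probability at least $9/10$ on every network and input. Let $T_{\mathcal A}(G)$ be the least $T$ such that, for every input on $G$, all nodes halt within $T$ rounds with probability at least $9/10$. Let $T^*_\alpha(G)$ be the minimum of $T_{\mathcal A}(G)$ over all correct algorithms. Following~\cite{HWZ21}, a correct algorithm is \emph{universally optimal} if $T_{\mathcal A}(G)=\tilde O(T^*_\alpha(G))$ for all $G$.

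\begin{theorem}[No universal optimality]\label{thm:universal}
Let $2<\alpha\leq\frac1{13}\log_2 n$, and put $\Delta=\lfloor\sqrt n/2\rfloor^{1/(6\alpha)}=n^{\Theta(1/\alpha)}$. Suppose that either
\begin{enumerate}[label=(\alph*),nosep]
    \item $\alpha$ is a constant and $\gamma=1-\frac1{12\alpha+2}$, or
    \item $\alpha\geq22p$ for a constant integer $p\geq2$, and $\gamma=1/p$.
\end{enumerate}
For all sufficiently large $n$, there is a family $\mathcal N$ of undirected $n$-node networks of diameter at most $3$ with the following properties.
\begin{itemize}[nosep]
    \item Every $G\in\mathcal N$ has $T^*_\alpha(G)=\tilde O(\Delta^\gamma)$, and a deterministic algorithm attains this bound.
    \item Every correct algorithm $\mathcal A$ has $T_{\mathcal A}(G)=\Omega(\Delta/\log n)$ for some $G\in\mathcal N$.
\end{itemize}
\end{theorem}

By part (a), every algorithm with a constant ratio $\alpha>2$ loses a factor $n^{\Omega(1)}$ on some network. Part (b) with $p=2$ excludes universal optimality for all ratios $44\leq\alpha=o(\log n/\log\log n)$. This range ends exactly where the reduction of~\cite{CCD26} needs only polylogarithmically many SSSP calls. Part (b) also shows that no guarantee of the form $T^*_\alpha(G)^{c}\,n^{o(1)}$, with one exponent $c$, can hold for all constant ratios.

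For unweighted problems such a gap is trivial, since a tailored algorithm already knows the answer. Here the input can place arbitrary weights on a dense part of the network, and the tailored algorithm has too little time to exchange them.

\subsection{Additional Related Work}

The ratio $O(k\log k)$ matches the sequential $\tilde O(|E|^{1+1/k})$-time algorithm of Chechik, Liu, Rotem, and Sidford~\cite{CLRS20}; see also~\cite{PRS18,DV20}. That algorithm is the closest ancestor of Theorem~\ref{thm:directed}. It combines a similarity test based on sampled sources with region growing in the style of Seymour~\cite{Sey95}, and we use both ideas. Carving in random batches goes back to Cohen~\cite{Coh98}. What we add is a way to separate the similarity test from the ball growing, so that black-box SSSP calls suffice. Sequential algorithms for ratios $2$ and $4$ appear in~\cite{CL21,HJVX24}.

Algorithms that know the topology in advance are studied in the supported model~\cite{SS13,HWZ21}. The lower bound in Theorem~\ref{thm:universal} is the standard two-copy reduction from set-disjointness~\cite{FHW12,CCD26}. The new part is the tailored algorithm.

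\section{Technical Overview}

\subsection{Capturing Directed Cycles}

We look for a family of small node sets, with low overlap, such that every light cycle lies inside one of them. Suppose that in a set of $N$ nodes all in-balls and out-balls of some radius have at most $N/\lambda$ nodes. Sample centers at rate about $\lambda^{1+\delta}/N$, recurse on their balls, and delete slightly smaller balls. The overlap is about $\lambda^\delta$, which the size reduction by $\lambda$ pays for. The surviving nodes have balls of at most $N/\lambda^{1+\delta}$ nodes. If $\lambda$ starts at a fixed power of $n$, a constant number of such phases suffices. If $\lambda$ starts at $2$, about $\log\log n$ phases are needed, and each consumes one unit of radius.

To obtain the first polynomial factor, we label nodes by their distances to and from about $n^\delta$ random pivots. Unless a pivot lies on a short cycle, few nodes are close to a given node \emph{both} in the graph and in label. A sequential algorithm can prune each search using the label of its own source, but an SSSP call cannot. We therefore carve twice. The first carving uses label distance alone and needs no graph search. Its pieces are small, except those of the first phase, which are few. Inside such a piece all labels are close, so ordinary balls are small, and a second carving with ordinary distances applies.

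We stop at balls of $\sqrt n$ nodes. This keeps the number of centers near $\sqrt n$, so their labels can be broadcast. It also makes the remaining balls small enough to search exhaustively.

\subsection{Exploiting a Known Topology}

The networks of Theorem~\ref{thm:universal} have two sides joined by about $s$ edges. The sides hold disjoint subsets of the edges of a random high-girth graph with $s$ vertices and average degree about $\Delta$. An algorithm that does not know the subsets must verify that they are disjoint, which takes $\Omega(s\Delta)$ bits.

A tailored algorithm knows the subsets but not the weights. The two sides first exchange the very light edges. These are few, unless they already contain a light cycle. After this, an optimal cycle has only a constant number of edges of unknown weight.

Next, each vertex reveals the edges that enlarge its known balls the most. If no light cycle appears, these balls are trees on $O(s)$ vertices. This bounds the product of the branching factors along the optimal cycle. The cycle therefore belongs to a family of patterns that has a short description and few expected occurrences in a random graph. A union bound over descriptions shows that, for \emph{every} weight function, the graph has few disjoint occurrences. Both sides know the topology, so they can compute the same maximal disjoint family and reveal its weights. This reveals one more edge of the optimal cycle.

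\section{Preliminaries}

We write $\dist_U$ for distance in the induced subgraph $G[U]$. Graphs have no loops, and two antiparallel arcs form a cycle. Nodes know $n$ and a bound $w_{\max}=n^{O(1)}$ on the weights. A \emph{word} is $O(\log n)$ bits, and $x$ words can be broadcast in $O(x+D)$ rounds~\cite{Pel00}. ``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. We assume that $n$ is sufficiently large.

To \emph{sample at resolution $b$} is to select each element independently with probability $\min\{1,c\ln n/b\}$, for a large constant $c$. W.h.p., a fixed set of at least $b$ elements is hit, and a fixed set of at most $b'$ elements, where $b'\geq b$, contains $O((b'/b)\log n)$ selected elements.

\begin{proposition}[Directed SSSP~{\cite[Corollary~1.9]{RHM23}}]\label{prop:sssp}
$\SSSP(n,D)=\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$.
\end{proposition}

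We also use two classical facts. By the Moore bound, a graph with $s$ vertices and more than $2s^{1+1/t}$ edges has a cycle with at most $2t$ edges, for every integer $t\geq1$; see~\cite{AHL02}. Deciding with constant error whether two subsets of an $M$-element set are disjoint takes $\Omega(M)$ bits of communication~\cite{Raz92}.

\section{Capturing Directed Cycles via Two Carvings}\label{sec:capture}

Fix a constant integer $k\geq2$ and a scale $R$. A cycle is \emph{light} if its weight is at most $R$. Set
\[
    \delta=\frac1{4k},\qquad
    J=1+\left\lceil\frac{\ln(\delta^{-2})}{\ln(1+\delta)}\right\rceil=O(k\log k),\qquad
    r_i=(J+2-i)R\quad(0\leq i\leq J).
\]
If a light cycle exists, our goal is to \emph{report} a node that lies on a cycle of weight at most $6r_0$.

\subsection{Carving in Batches}

Both carvings are instances of one procedure.

\begin{definition}[Gauge]
A \emph{gauge} on $U\subseteq V$ assigns to every $W\subseteq U$ a function $\mu_W\colon W\times W\to[0,\infty]$ such that:
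\begin{enumerate}[label=(G\arabic*),nosep]
    \item if $W'\subseteq W$, then $\mu_{W'}\geq\mu_W$ on $W'\times W'$;
    \item if $u,u'$ lie on a common light cycle of $G[W]$, then for all $x\in W$,
    $\mu_W(x,u)\leq\mu_W(x,u')+R$ and $\mu_W(u,x)\leq\mu_W(u',x)+R$.
\end{enumerate}
Its balls are $B_W^+(x,r)=\{u\in W:\mu_W(x,u)\leq r\}$ and $B_W^-(x,r)=\{u\in W:\mu_W(u,x)\leq r\}$.
\end{definition}

For example, $\mu_W=\dist_W$ is a gauge. To \emph{carve} $U$ with sizes $b_0\geq\dots\geq b_J\geq1$, put $U_0=U$ and run phases $i=0,\dots,J-1$ as follows.
\begin{enumerate}[nosep]
    \item Sample \emph{centers} from $U_i$ at resolution $b_{i+1}$.
    \item For each center $x$, output $B^+_{U_i}(x,r_i)$ and $B^-_{U_i}(x,r_i)$ as \emph{pieces} of phase $i$.
    \item Obtain $U_{i+1}$ by deleting $B^+_{U_i}(x,r_{i+1})\cup B^-_{U_i}(x,r_{i+1})$ for every center $x$.
\end{enumerate}
The set $U_J$ is the \emph{residue}.

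\begin{lemma}[Carving]\label{lem:carve}
Suppose that all balls $B_U^\pm(v,r_0)$ have at most $b_0$ nodes. Then w.h.p.:
\begin{enumerate}[label=(\roman*),nosep]
    \item every light cycle of $G[U]$ lies inside a piece or inside the residue;
    \item for $0\leq i\leq J$, all balls $B^\pm_{U_i}(v,r_i)$ have at most $b_i$ nodes;
    \item for $0\leq i<J$, each such ball contains $O((b_i/b_{i+1})\log n)$ centers of phase $i$, so each node lies in $O((b_i/b_{i+1})\log n)$ pieces of phase $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $C$ be a light cycle that is not inside the residue, and let $i$ be the first phase that deletes a node of $C$. Then $C\subseteq U_i$, and $C$ meets a ball of radius $r_{i+1}$ around a center. By (G2), the corresponding ball of radius $r_{i+1}+R=r_i$ contains $C$.

For (ii), note that $x\in B_W^\pm(v,r)$ if and only if $v\in B_W^\mp(x,r)$. Hence, if $v\in U_{i+1}$, neither ball $B^\pm_{U_i}(v,r_{i+1})$ contains a center. These balls are fixed before the centers of phase $i$ are drawn, so w.h.p.\ they have at most $b_{i+1}$ nodes. By (G1), they contain the balls $B^\pm_{U_{i+1}}(v,r_{i+1})$. Part (iii) follows from (ii) and the sampling bound.
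\end{proof}

\subsection{Labels}\label{sec:labels}

Let $|U|\leq N$, where $N>\sqrt n$, and put $q=N/(4n^\delta)\geq1$. Sample \emph{pivots} from $U$ at resolution $q$. W.h.p.\ there are $O(n^\delta\log n)$ of them. Call a node \emph{cyclic} if it lies on a cycle of $G[U]$ of weight at most $6r_0$.

The \emph{label} of $u\in U$ lists, for each pivot $x$, the two numbers
\[
    \min\{\dist_U(x,u),4r_0\}\qquad\text{and}\qquad\min\{\dist_U(u,x),4r_0\}.
\]
Let $\rho(u,v)$ be the $\ell_\infty$ distance between the labels of $u$ and $v$. Two nodes on a light cycle of $G[U]$ are within distance $R$ of each other in both directions, so their $\rho$-distance is at most $R$. Thus $\mu_W=\rho$ is a gauge on $U$.

The next lemma is a version of the similarity test of~\cite{CLRS20}.

\begin{lemma}[Few nodes are close in both senses]\label{lem:label}
W.h.p., either some pivot is cyclic, or for every $v\in U$ both sets
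\begin{align*}
    A^-(v)&=\{u\in U:\dist_U(u,v)\leq r_0,\ \rho(u,v)\leq2r_0\},\\
    A^+(v)&=\{u\in U:\dist_U(v,u)\leq r_0,\ \rho(u,v)\leq2r_0\}
\end{align*}
have at most $N/n^\delta$ nodes.
\end{lemma}

\begin{proof}
Reversing all arcs exchanges the two sets, so we treat $A^-(v)$. For $u,v\in U$, let
\[
    M(u,v)=\{x\in U:\dist_U(x,v)\leq r_0,\ \dist_U(x,u)>3r_0\}.
\]
These sets and the set of cyclic nodes do not depend on the pivots. W.h.p., each of them that has at least $q$ elements contains a pivot. Assume this, and assume that no pivot is cyclic. Then fewer than $q$ nodes are cyclic.

A pivot in $M(u,v)$ forces $\rho(u,v)>2r_0$. Hence $|M(u,v)|<q$ for all $u\in A^-(v)$. Let $u,u'$ be distinct non-cyclic nodes of $A^-(v)$. The distances $\dist_U(u,u')$ and $\dist_U(u',u)$ cannot both be at most $3r_0$, so $u\in M(u',v)$ or $u'\in M(u,v)$. If $A^-(v)$ has $y$ non-cyclic nodes, counting pairs gives $y(y-1)/2\leq yq$, and so $y\leq2q+1$. Therefore $|A^-(v)|\leq3q+1\leq4q$.
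\end{proof}

\subsection{The Recursion}

Define two sequences by
\[
\begin{aligned}
    \lambda_0&=1,\quad \lambda_1=n^{\delta^2},&
    \lambda_{i+1}&=\min\{n,\lambda_i^{1+\delta}\}\quad(i\geq1),\\
    \kappa_0&=n^\delta,&
    \kappa_{i+1}&=\min\{n,\kappa_i^{1+\delta}\}\quad(i\geq0).
\end{aligned}
\]
The choice of $J$ gives $\lambda_J=\kappa_J=n$.

A \emph{task} is a pair $(U,N)$ with $|U|\leq\max\{N,\sqrt n\}$. The initial task is $(V,n)$. If $N\leq\sqrt n$, the task is \emph{terminal}, and $U$ is declared a \emph{leaf}. Otherwise it is processed as follows.

\begin{description}
    \item[Step 1: labels.] Sample pivots and compute labels as in Section~\ref{sec:labels}. If a pivot is cyclic, report it and stop the whole procedure.
    \item[Step 2: carving by labels.] Carve $U$ with the gauge $\rho$ and sizes $b_i=\max\{\sqrt n,N/\lambda_i\}$. Each piece of a phase $i\geq1$ becomes a task with parameter $N/\lambda_i$. The pieces of phase $0$ are called \emph{cells}. The residue is a leaf.
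    \item[Step 3: carving by distances.] Carve each cell with the gauge $\dist$ and sizes $b'_i=\max\{\sqrt n,N/\kappa_i\}$. Each piece of a phase $i\geq0$ becomes a task with parameter $N/\kappa_i$. The residue is a leaf.
\end{description}

All tasks of one recursion depth finish Step~1 before any of them begins Step~2. For a leaf $L$, put $\rho_L=\rho$ if $L$ is a residue of Step~2, and $\rho_L=0$ otherwise.

\begin{proposition}[Capture]\label{prop:capture}
W.h.p., either a node is reported, or every light cycle of $G$ lies inside a leaf and every leaf $L$ satisfies:
\begin{enumerate}[label=(L\arabic*),nosep]
    \item $\rho_L(u,v)\leq R$ whenever $u,v$ lie on a common light cycle of $G[L]$;
    \item for each $v\in L$, at most $\sqrt n$ nodes $u\in L$ have both $\rho_L(u,v)\leq R$ and $\dist_L(u,v)\leq2R$.
\end{enumerate}
\end{proposition}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:carve}. In Step~2 it holds because $b_0=N\geq|U|$. In Step~3, a cell $W$ has $\rho$-diameter at most $2r_0$, and $\dist_W\geq\dist_U$. So the balls of radius $r_0$ around $v$ in $G[W]$ are contained in $A^\pm(v)$. By Lemma~\ref{lem:label}, they have at most $N/n^\delta\leq b'_0$ nodes.

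Part (ii) of Lemma~\ref{lem:carve} now shows that each new task obeys its size bound. The parameter drops by a factor of at least $n^{\delta^2}$ from a task to its children, so the recursion has depth at most $\delta^{-2}$ and polynomially many tasks. By part (i), a light cycle inside a non-terminal task lies inside a child task or a leaf. It therefore ends in a leaf.

Property (L1) was noted in Section~\ref{sec:labels}. Property (L2) is trivial for terminal tasks. For residues it follows from part (ii), since $r_J=2R$ and $b_J=b'_J=\sqrt n$.
\end{proof}

\begin{lemma}[Overlap]\label{lem:overlap}
W.h.p., each node belongs to $\tilde O(n^\delta)$ non-terminal tasks, $\tilde O(n^{2\delta})$ cells, and $\tilde O(n^{3\delta})$ leaves.
\end{lemma}

\begin{proof}
Fix a node of a task $(U,N)$, and apply Lemma~\ref{lem:carve}(iii). For $i\geq1$ we have $b_i/b_{i+1}\leq\lambda_i^\delta$, so the node is in $O(\lambda_i^\delta\log n)$ children from phase $i$ of Step~2. It is in $O(n^{\delta^2}\log n)$ cells. Since $b'_i/b'_{i+1}\leq\kappa_i^\delta$ and $n^{\delta^2}\leq\kappa_i^\delta$, it is in $O(\kappa_i^{2\delta}\log^2n)$ children from phase $i$ of Step~3, over all cells.

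Thus there are at most $2J$ kinds of children, and if a kind divides the parameter by $\lambda$, the node is in $O(\lambda^{2\delta}\log^2n)$ children of that kind. Multiply these bounds along a sequence of kinds starting at $(V,n)$. If the sequence ends with parameter $N'$, the node is in $\tilde O((n/N')^{2\delta})$ tasks with that sequence. The depth is constant, so there are only constantly many sequences.

Non-terminal tasks have $N'>n^{1/2}$, which gives the first bound and then the second. All tasks have $N'>n^{-1/2}$, because $\lambda_i,\kappa_i\leq n$. Each leaf is a terminal task or the residue of a task or cell, which gives the third bound.
\end{proof}

\section{Implementation via SSSP Computation}

A task or cell is named by the sequence of steps, phases, directions, and centers that produced it. This name takes $O(1)$ words. Every node will know the names and parameters of the tasks and cells that contain it.

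\subsection{Batching Searches}

A \emph{job} is a named subgraph of $G$, or of its reverse, together with a set of sources. Each node knows the jobs that contain it, its incident arcs in them, and where it is a source. For induced subgraphs, nodes learn their incident arcs by exchanging lists of job names with their neighbors.

\begin{lemma}[Batched SSSP]\label{lem:batch}
Suppose each node belongs to at most $\Gamma$ jobs, where $1\leq\Gamma\leq n$. In $O(\Gamma\cdot\SSSP((\Gamma+1)n,2D+2)+D)$ rounds, w.h.p.\ each node learns, for each of its jobs, a nearest source and the distance from it, or learns that no source reaches it.
\end{lemma}

\begin{proof}
Let the identifiers lie in $\{1,\dots,I\}$. We build a virtual network. It contains a copy of a BFS tree of the network, with nodes $v^*$ and zero-weight arcs directed away from the root. It also contains a disjoint copy of each job, with all weights multiplied by $I+1$. For each copy $v'$ of $v$ in a job, add an arc $(v^*,v')$. Its weight is $\ID(v)$ if $v$ is a source of the job, and $M=(I+1)(nw_{\max}+1)$ otherwise.

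The distance from the root to $v'$ is $M$ if no source reaches $v$ in the job. Otherwise it is the minimum of $(I+1)\dist(x,v)+\ID(x)$ over the sources $x$, with distances taken in the job. This number encodes the required output.

The virtual network has at most $(\Gamma+1)n$ nodes and hop diameter at most $2D+2$. Each node simulates its own copies, and each real edge carries $O(\Gamma)$ virtual edges. So one SSSP computation from the root can be simulated within the stated bound.
\end{proof}

\subsection{Running the Recursion}

\begin{lemma}\label{lem:recursion}
W.h.p., the procedure of Section~\ref{sec:capture} can be executed in
$\tilde O\big(n^{1/2+2\delta}+D+n^{3\delta}\cdot\SSSP(n^{1+4\delta},2D+2)\big)$
rounds.
\end{lemma}

\begin{proof}
We process all tasks of one depth together, phase by phase. The numbers of depths and phases are constant. All counts below use Lemma~\ref{lem:overlap}.

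\emph{Step 1.} There are $\tilde O(n^{1+\delta})$ pairs consisting of a node and a non-terminal task containing it. Each pair gives a pivot with probability $\tilde O(n^{\delta-1/2})$. We broadcast the resulting $\tilde O(n^{1/2+2\delta})$ pivots with their task names. A pivot of $(U,N)$ defines two jobs, on $G[U]$ and on its reverse. Each node is in $\tilde O(n^{2\delta})$ jobs, and Lemma~\ref{lem:batch} provides all labels. A pivot $x$ is cyclic exactly when some arc $(u,x)$ of $G[U]$ has $\dist_U(x,u)+w(u,x)\leq6r_0$, which $u$ can check. In $O(D)$ further rounds, all nodes learn whether a node was reported.

\emph{Step 2.} In each phase, each of the pairs above gives a center with probability $\tilde O(n^{-1/2})$, since $b_{i+1}\geq\sqrt n$. A label has $\tilde O(n^\delta)$ words. So all centers can broadcast their task names and labels in $\tilde O(n^{1/2+2\delta}+D)$ rounds. Each node then computes locally which pieces contain it and whether it is deleted.

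\emph{Step 3.} In phase $i$ of a cell, each remaining node must learn all centers within distance $r_i$ in either direction, with their distances. By Lemma~\ref{lem:carve}(iii), there are at most $K=O(n^\delta\log n)$ such centers per direction. Color the centers uniformly at random with $2K$ colors. For each color and direction, create a job on the remaining nodes of the cell, whose sources are the centers of that color.

Fix a node, a direction, and a center within distance $r_i$. With probability at least $1/2$, no other center within that distance has the same color, and then the node learns this center and its distance. So $O(\log n)$ colorings suffice w.h.p. Each node is in $\tilde O(n^{2\delta})\cdot\tilde O(n^\delta)$ jobs. We apply Lemma~\ref{lem:batch} with $\Gamma=\tilde O(n^{3\delta})\leq n^{4\delta}-1$.
\end{proof}

\subsection{Searching the Leaves}

The leaves are searched using weight rounding and random delays~\cite{Nan14,LMR94}.

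\begin{lemma}\label{lem:leaves}
Suppose all leaves satisfy (L1) and (L2), and each node is in $\tilde O(n^{3\delta})$ leaves. There is an algorithm, taking $\tilde O(n^{1/2+4\delta})$ rounds w.h.p., that reports only nodes on cycles of weight at most $2R$ and reports some node if a leaf contains a light cycle.
\end{lemma}

\begin{proof}
Put $h=\lceil\sqrt n\rceil$ and $\hat w(e)=\lceil hw(e)/R\rceil$. The algorithm runs for $3h$ \emph{steps}. For each leaf $L$, each $u\in L$ draws $t_u$ uniformly from $\{1,\dots,h\}$. At step $t_u$ it sends its out-neighbors in $L$ a token containing the name of $L$, $\ID(u)$, $t_u$, and, if $\rho_L$ is defined by labels, its label.

A token sent over an arc $e$ is treated as arriving $\hat w(e)$ steps later. A node $v\neq u$ forwards the token to its out-neighbors in $L$ at its first arrival, provided that this happens by step $t_u+2h$ and $\rho_L(u,v)\leq R$. If the token returns to $u$ by step $t_u+2h$, then $u$ is reported.

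A walk of $\hat w$-weight at most $2h$ has weight at most $2R$, so all reports are valid. Now let $C$ be a light cycle in $L$, and let $u\in C$. By (L1) and (L2), $C$ has at most $\sqrt n$ nodes, so $\hat w(C)\leq h+\sqrt n\leq2h$. Every node of $C$ passes the label test. By induction along $C$, the token of $u$ returns in time.

By (L2), a node sends at most $\sqrt n$ distinct tokens per leaf. Each is sent at a fixed offset from its own independent starting step. By a Chernoff bound, w.h.p.\ a node sends $O(\log n)$ tokens per leaf in each step. A token has $\tilde O(n^\delta)$ words, so a step takes $\tilde O(n^{4\delta})$ rounds.
\end{proof}

\subsection{The Full Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Try the scales $R=1,2,4,\dots$ up to the first one that is at least $nw_{\max}$. At each scale, run the recursion and, if it reports nothing, search the leaves. Stop at the first scale with a report. By Proposition~\ref{prop:capture} and Lemma~\ref{lem:leaves}, w.h.p.\ every scale $R\geq\OPT$ produces a report. If no scale does, we declare $G$ acyclic.

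Otherwise we stop at a scale $R<2\OPT$ and agree on one reported node $x$. It lies on a cycle of weight at most
\[
    6r_0<12(J+2)\cdot\OPT=O(k\log k)\cdot\OPT.
\]
Compute distances from $x$ in $G$, and find an arc $(u,x)$ minimizing $\dist_V(x,u)+w(u,x)$. Each reached node other than $x$ selects a tight incoming arc, and these arcs form a shortest path tree. One more job, with source $u$ on the reversed tree, marks the tree path from $x$ to $u$. This path and the arc $(u,x)$ form a lightest cycle through $x$, and we broadcast its weight.

There are $O(\log n)$ scales. Lemmas~\ref{lem:recursion} and~\ref{lem:leaves} give the round bound, since $4\delta=1/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:directed}]
Apply Theorem~\ref{thm:directed} with $2k$ in place of $k$, together with Proposition~\ref{prop:sssp}. The bound becomes $n^{3/(4k)+o(1)}(\sqrt n+D+n^{2/5}D^{2/5})$, which proves the first claim. For $D\leq n^{1/4}$, the expression in parentheses is $O(\sqrt n)$. The second claim follows by replacing $k$ with $4k+2$, because $\frac12+\frac1{4k+2}=\frac{k+1}{2k+1}$.
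\end{proof}

\section{The Limits of Universal Optimality}

In this section all graphs are undirected. Put $s=\lfloor\sqrt n/2\rfloor$, so that $\Delta=s^{1/(6\alpha)}$. The bound $\alpha\leq\frac1{13}\log_2n$ ensures $\Delta\geq2$.

\subsection{The Base Graph}

A \emph{ring} is a non-empty set of two-element subsets of $[s]$. A \emph{template} $\mathcal T$ is a family of rings, and
\[
    \mass(\mathcal T)=\sum_{Q\in\mathcal T}(\Delta/s)^{|Q|}.
\]
The next lemma combines the deletion method~\cite{Erd59} with the standard bound on disjoint occurrences~\cite{ET90}.

\begin{lemma}[Few disjoint rings]\label{lem:base}
Fix any assignment of a template $\mathcal T_\tau$ to each finite bit string $\tau$. There is a graph $H$ on $[s]$ with $\Omega(s\Delta)$ edges and girth greater than $3\alpha$ such that, for every $\tau$, any family of pairwise disjoint rings of $\mathcal T_\tau$ contained in $E(H)$ has fewer than
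\[
    M_\tau=\lceil6\mass(\mathcal T_\tau)+2|\tau|+\log_2s\rceil
\]
members.
\end{lemma}

\begin{proof}
Include each pair independently with probability $\Delta/s$. Disjoint rings occur independently. So the probability that $M=M_\tau$ pairwise disjoint rings of $\mathcal T_\tau$ occur is at most
\[
    \frac{\mass(\mathcal T_\tau)^M}{M!}
    \leq\left(\frac{e\mass(\mathcal T_\tau)}{M}\right)^M
    \leq2^{-M}\leq\frac{4^{-|\tau|}}{s}.
\]
The sum over all strings is at most $2/s$.

With probability $1-o(1)$, the graph has $\Omega(s\Delta)$ edges. The expected number of cycles with at most $3\alpha$ edges is at most $2\Delta^{3\alpha}=2\sqrt s$, so with probability $1-o(1)$ there are at most $s^{2/3}$ of them. Delete one edge from each. Deleting edges preserves the bound on rings.
\end{proof}

We will choose the assignment in Section~\ref{sec:protocol}. It does not depend on $H$.

\subsection{The Networks and the Lower Bound}

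For $X,Y\subseteq E(H)$, the network $G(X,Y)$ has two sides. The left side has a \emph{hub} $A$, a \emph{port} $a_v$ for each $v\in[s]$, and a \emph{relay} $a_e$ for each $e\in E(H)$. The hub is adjacent to all these ports and relays. For each $e=\{u,v\}\in X$, the relay $a_e$ is also adjacent to $a_u$ and $a_v$. We call the path $a_ua_ea_v$ a \emph{link}, and its weight is the sum of its two edge weights.

The right side, with nodes $B$, $b_v$, $b_e$, is built in the same way from $Y$. The sides are joined by the $s+1$ \emph{cross edges} $AB$ and $a_vb_v$. So far there are at most $2+2s+s^2\leq n$ nodes. We attach pendant nodes to $A$ until there are exactly $n$. The diameter is at most $3$, and identifiers are fixed independently of $X$ and $Y$. Let
\[
    \mathcal N=\{G(X,Y):X\cap Y=\emptyset\}.
\]

\begin{lemma}[Unknown topology]\label{lem:lower}
Every correct algorithm $\mathcal A$ has $T_{\mathcal A}(G)=\Omega(\Delta/\log n)$ for some $G\in\mathcal N$.
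\end{lemma}

\begin{proof}
Give weight $\lfloor6\alpha\rfloor+1$ to edges incident to a hub, and weight $1$ to all others. If $e\in X\cap Y$, the two links of $e$ and two cross edges form a cycle of weight $6$. If $X\cap Y=\emptyset$, the links of a cycle avoiding the hubs correspond to distinct edges of $H$ that form a non-empty closed trail. There are more than $3\alpha$ such links, so every cycle has weight above $6\alpha$.

Let $T=\max_{G\in\mathcal N}T_{\mathcal A}(G)$. Two players holding arbitrary sets $X$ and $Y$ can simulate $T$ rounds of $\mathcal A$ on $G(X,Y)$ with $O(Ts\log n)$ bits. They answer ``disjoint'' exactly when node $A$ has halted and output a weight above $6\alpha$. This decides disjointness with error at most $1/5$. Hence $Ts\log n=\Omega(|E(H)|)=\Omega(s\Delta)$.
\end{proof}

\subsection{A Protocol for Known Networks}\label{sec:protocol}

Fix $G=G(X,Y)\in\mathcal N$ with arbitrary weights. We describe a protocol between the hubs. Both know $G$, and each knows the weights of all edges incident to its side.

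The parameters are a constant integer $j\geq1$, a constant $\epsilon\in(0,1]$, integers $m,t\geq1$, and a real number $b\in[\sqrt s,2s]$. The protocol runs at a scale $R$, which is a power of $1+\epsilon$ between $1$ and $n^{O(1)}$.

\begin{proposition}[Known topology]\label{prop:protocol}
For each choice of the parameters, there is an assignment $\tau\mapsto\mathcal T_\tau$ such that the following holds when $H$ is given by Lemma~\ref{lem:base}. The hubs have a deterministic protocol with $O(1)$ exchanges and
\[
    \tilde O\big(s^{1+1/t}+sm+b(\Delta/m)^j\big)
\]
bits that returns a cycle of $G$ or nothing. If $\OPT\leq R$, it returns a cycle of weight at most $\beta R$, where $\beta=\max\{2+2\epsilon,\,2t/j\}$ if $b=2s$, and $\beta=\max\{22,\,2t/j\}$ otherwise.
\end{proposition}

A hub \emph{publishes} an edge by sending its endpoints and weight. The \emph{public graph} $P$ consists of all ports and all published edges. A link is \emph{private} if it has not been published. The scale and all messages are recorded in a bit string $\tau$, the \emph{transcript}, in a fixed self-delimiting encoding. A relay is named by its side and its pair of vertices, so $\tau$ can be decoded without knowing $H$, $X$, or $Y$.

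\paragraph{Initialization.}
A \emph{spoke} is a path of the form $Aa_v$ or $Aa_ea_v$, or its analogue on the right. The hubs publish the cross edges. Then each hub does the following on its own side.
\begin{itemize}
    \item If two spokes of weight at most $R$ end at the same port, they form a cycle of weight at most $2R$, which is returned. Otherwise the hub publishes its at most $s$ spokes of weight at most $R$. If such a spoke passes through a relay, the link of that relay is published too.
    \item If more than $2s^{1+1/t}$ links have weight at most $R/j$, the Moore bound gives a cycle of weight at most $2tR/j$, which is returned. Otherwise the hub publishes these links.
\end{itemize}
From now on only whole links are published. So no edge of a private link is ever in $P$.

Every cycle of $G$ is a concatenation of cross edges, spokes, and links. Hence a cycle of weight at most $R$ now lies in $P$, except for fewer than $j$ private links.

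The hubs next perform $j$ \emph{iterations}, each with three stages. If no cycle has been returned by the end, they return a lightest cycle of $P$, if there is one.

\paragraph{Stage 1: growing balls.}
Let $\xi=\epsilon R/(2j)$. For $x\geq0$, let $\langle x\rangle$ be $x$ rounded up to a multiple of $\xi$. A \emph{budget} is a multiple of $\xi$ in $[0,(1+\epsilon)R]$; there are $O(1)$ budgets.

This stage has $j$ rounds. Let $P_0$ be the public graph at its start, and $P_\ell$ the public graph after round $\ell$. Let $N_\ell(v,r)$ be the number of ports within distance $r$ of $v$ in $P_\ell$.

In round $\ell$, the following is done for each port $u$ and budget $r$. A link $e$ from $u$ to a port $v$ is \emph{eligible} if it is not in $P_{\ell-1}$ and $\langle w(e)\rangle\leq r$. Its \emph{value} is
\[
    N_{\ell-1}\big(v,\,r-\langle w(e)\rangle\big).
\]
The hub of $u$ publishes $m$ eligible links of largest value, or all of them if there are fewer than $m$. It also sends the number $\theta_\ell(u,r)$, which is the $m$th largest value, or $0$ if there are fewer than $m$ eligible links. Thus an eligible link that stays private has value at most $\theta_\ell(u,r)$.

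If $P_j$ has a cycle of weight at most $2(1+\epsilon)R$, it is returned. Otherwise the following inequality holds.

\begin{lemma}[Ball sizes add up]\label{lem:growth}
If Stage~1 returns no cycle, then for every round $\ell$, port $v$, and budgets $r\leq r'$,
\[
    \sum_{\substack{u\text{ a port}\\ \dist_{P_0}(v,u)\leq r'-r}} m\,\theta_\ell(u,r)\;\leq\;N_\ell(v,r').
\]
\end{lemma}

\begin{proof}
Consider triples $(u,e,z)$ of the following kind. The port $u$ appears in the sum, $e$ is a link published for $(u,r)$ in round $\ell$, and $z$ is a port counted by the value of $e$. The number of triples is at least the left-hand side.

To a triple, associate the walk that follows a shortest path of $P_0$ from $v$ to $u$, then $e$, and then a shortest path of $P_{\ell-1}$ to $z$. It lies in $P_\ell$ and has weight at most $r'$. The edges of $e$ are its only edges outside $P_{\ell-1}$. So the walk never immediately reverses an edge, and it determines its triple.

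In a forest, there is at most one non-backtracking walk between two given nodes. Hence, if two of our walks ended at the same port, their union would contain a cycle of weight at most $2r'\leq2(1+\epsilon)R$. So the endpoints are distinct, and $N_\ell(v,r')$ counts all of them.
\end{proof}

\paragraph{Stage 2: publishing rings.}
We now define the template of a transcript $\tau$ that ends with a Stage~1. A \emph{profile} consists of an integer $i\in[j]$, budgets
\[
    c_0\geq c'_1\geq c_1\geq\dots\geq c'_i\geq c_i=0,
\]
and powers of two $\nu_0,\dots,\nu_i\in[1,2s]$ with $\nu_0\leq b$ and $\nu_i=1$. For $h\in[i]$, put $\ell=i-h+1$, and let $\Gamma_h$ be the set of ordered pairs of ports $(v,u)$ such that
\begin{equation}\label{eq:gamma}
    N_\ell(v,c_{h-1})<2\nu_{h-1},\qquad
    \dist_{P_0}(v,u)\leq c_{h-1}-c'_h,\qquad
    \theta_\ell(u,c'_h)\geq\nu_h.
\end{equation}
Choose $(v_{h-1},u_h)\in\Gamma_h$ for each $h\in[i]$, and set $v_i=v_0$. In the pairs $\{u_1,v_1\},\dots,\{u_i,v_i\}$, replace each port by its index in $[s]$. If this gives $i$ distinct two-element sets, they form a ring.

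The template $\mathcal T_\tau$ consists of all rings obtained in this way from all profiles. It is determined by $\tau$ and the parameters. For strings that do not decode as such a transcript, put $\mathcal T_\tau=\emptyset$. This is the assignment in Proposition~\ref{prop:protocol}.

Since $X\cap Y=\emptyset$, links correspond to distinct edges of $H$. The hubs compute the same maximal family of pairwise disjoint rings of $\mathcal T_\tau$ that consist only of private links. They publish all links in this family. This is the step that uses their knowledge of the topology.

\begin{lemma}[Small mass]\label{lem:mass}
If Stage~1 returns no cycle, then $\mass(\mathcal T_\tau)=\tilde O\big(b+b(\Delta/m)^j\big)$.
\end{lemma}

\begin{proof}
Fix a profile. By Lemma~\ref{lem:growth} and~\eqref{eq:gamma}, each of the $2s$ ports is the first entry of at most $2\nu_{h-1}/(m\nu_h)$ pairs of $\Gamma_h$. So the profile contributes mass at most
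\[
    \prod_{h=1}^i\frac{\Delta}{s}\,|\Gamma_h|
    \leq\prod_{h=1}^i\frac{4\Delta}{m}\cdot\frac{\nu_{h-1}}{\nu_h}
    =\left(\frac{4\Delta}{m}\right)^i\nu_0
    \leq4^j\,b\left(1+\left(\frac\Delta m\right)^j\right).
\]
There are $O(\log^j n)$ profiles.
\end{proof}

\paragraph{Stage 3: rich ports.}
A port $v$ is \emph{rich} if $N_j(v,2R)>b$. If no port is rich, this stage is skipped. This is always the case when $b=2s$.

Otherwise the hubs choose a maximal set $Z$ of rich ports whose pairwise distances in $P_j$ exceed $4R$. Their balls of radius $2R$ are disjoint, so $|Z|\leq2s/b\leq2\sqrt s$. The hubs then run $j$ rounds of relaxation. In each round, for each port $v$, they publish a link $e$ from a port $u$ to $v$ that minimizes $\dist_P(Z,u)+w(e)$, if this minimum is finite.

Each port within distance $5R$ of $Z$ in $P$ is now \emph{assigned} to a nearest member of $Z$. Each hub lists its private links of weight at most $R$ whose ends are both assigned. If its list has at most $|Z|^2\leq4s$ links, it publishes the list.

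If the list is longer, two of its links have ends assigned to the same unordered pair of members of $Z$, possibly equal. These two links and four paths of $P$ form a closed walk of weight at most $22R$. The walk uses each edge of the two links exactly once, so its edges contain a cycle. This cycle is returned.

\begin{lemma}[Progress]\label{lem:progress}
Let $C$ be a cycle of weight at most $R$ that has a private link at the start of an iteration. Then the iteration returns a cycle or publishes a private link of $C$.
\end{lemma}

\begin{proof}
Assume that no cycle is returned and that Stage~1 publishes no private link of $C$. Let $e_1,\dots,e_i$ be the private links of $C$ in cyclic order, so $1\leq i<j$. Say that $C$ traverses $e_h$ from $u_h$ to $v_h$, and put $v_0=v_i$. The part of $C$ from $v_{h-1}$ to $u_h$ lies in $P_0$.

\emph{Case 1: $v_0$ is not rich.} Starting from $c_i=0$, define for $h=i,\dots,1$
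\[
    c'_h=c_h+\langle w(e_h)\rangle,\qquad
    c_{h-1}=c'_h+\big\langle\dist_{P_0}(v_{h-1},u_h)\big\rangle.
\]
Then $c_0\leq R+2i\xi\leq(1+\epsilon)R$, so these numbers are budgets. For $0\leq h\leq i$, let $\nu_h$ be the largest power of two not exceeding $N_{i-h}(v_h,c_h)$. Weights are positive, so $\nu_i=1$. Also $\nu_0\leq N_j(v_0,2R)\leq b$. We have thus defined a profile.

We claim that $(v_{h-1},u_h)\in\Gamma_h$ for each $h$. The first two conditions of~\eqref{eq:gamma} hold by definition. In round $\ell=i-h+1$, the link $e_h$ is eligible for $(u_h,c'_h)$, and its value is $N_{i-h}(v_h,c_h)\geq\nu_h$. It stays private, so $\theta_\ell(u_h,c'_h)\geq\nu_h$. This is the third condition.

Therefore $\{e_1,\dots,e_i\}$ is a ring of $\mathcal T_\tau$ made of private links. By maximality, it meets the family published in Stage~2.

\emph{Case 2: $v_0$ is rich.} By the maximality of $Z$, we have $\dist_P(Z,v_0)\leq4R$. By induction on $h$, after $h$ rounds of relaxation $\dist_P(Z,v_h)$ is at most $4R$ plus the weight of the part of $C$ from $v_0$ to $v_h$. Indeed, the part from $v_{h-1}$ to $u_h$ is public, and the link published for $v_h$ in round $h$ is at least as good as $e_h$. So all ports of $C$ are assigned. Every link of $C$ that is still private is then listed and published.
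\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:protocol}]
Every cycle returned before the end has weight at most $\beta R$. Suppose that $\OPT\leq R$ and no cycle is returned early. By Lemma~\ref{lem:progress}, an optimal cycle is entirely public after $j$ iterations, so the hubs return a cycle of weight $\OPT$.

The initialization takes $O(s^{1+1/t})$ words. In each iteration, Stage~1 takes $O(sm)$ words and Stage~3 takes $O(s)$ words. By Lemma~\ref{lem:base}, Stage~2 publishes $O(\mass(\mathcal T_\tau)+|\tau|+\log s)$ links, where $\tau$ is the transcript so far. By Lemma~\ref{lem:mass} and $b\leq2s$, an iteration multiplies the length of the transcript by $O(\log n)$ and adds $\tilde O(sm+b(\Delta/m)^j)$ bits. There are $j=O(1)$ iterations, each with $O(j)$ exchanges. Finally, a cycle of $G$ has $O(s)$ edges, since each relay on it is next to a port on it. So a hub that finds a cycle can send it with $O(s)$ words.
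\end{proof}

\subsection{From the Protocol to a Tailored Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
In case (a), choose a constant $\epsilon\in(0,1]$ with $2(1+\epsilon)^2\leq\alpha$, and put
\[
    j=t=\lceil12\alpha\rceil,\qquad m=\lceil\Delta^{j/(j+1)}\rceil,\qquad b=2s.
\]
Then $\beta=2+2\epsilon$. Moreover, $s^{1/t}\leq\Delta^{1/2}$ and $(\Delta/m)^j\leq\Delta^{j/(j+1)}\leq\Delta^\gamma$.

In case (b), put
\[
    \epsilon=1,\qquad j=30p,\qquad t=\lfloor\alpha j/4\rfloor,\qquad m=1,\qquad b=s/\Delta^j.
\]
Since $j\leq3\alpha$, we have $b\geq\sqrt s$. Since $\alpha\geq44$, we have $\beta\leq\alpha/2$. Moreover, $t\geq\alpha j/5$ gives $s^{1/t}\leq\Delta^{30/j}=\Delta^\gamma$, and $b(\Delta/m)^j=s$.

In both cases $(1+\epsilon)\beta\leq\alpha$, and the protocol uses $\tilde O(s\Delta^\gamma)$ bits. Choose $H$ as in Proposition~\ref{prop:protocol}. Lemma~\ref{lem:lower} gives the lower bound for the resulting family $\mathcal N$. It remains to give the algorithm tailored to a fixed $G\in\mathcal N$.

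First, each node checks that its identifier and the identifiers of its neighbors agree with $G$. Failures are flooded for three rounds. Suppose some node hears of no failure. Then all nodes within three hops of it have exactly their neighborhoods in $G$. Since $G$ has diameter at most $3$ and the network is connected, the network is $G$. So either the network is $G$, or all nodes learn that it is not. In the latter case, they collect the whole input at one node and solve the problem exactly. The algorithm is therefore correct on every network, provided that it is correct on $G$.

On $G$, each relay sends its at most three edge weights to its hub, and each port sends the weight of its cross edge. This takes $O(1)$ rounds. Using the edge-disjoint paths $Aa_vb_vB$, the hubs can exchange $x$ words in $O(1+x/s)$ rounds.

The hubs run the protocol at each of the $O(\log n)$ scales $R=(1+\epsilon)^i\leq2nw_{\max}$ and keep the lightest cycle returned. One scale satisfies $\OPT\leq R<(1+\epsilon)\OPT$, so this cycle has weight at most $\alpha\cdot\OPT$. Each hub then tells each node on its side the weight of the cycle and that node's neighbors on it. The total is $\tilde O(\Delta^\gamma)$ rounds for every weight function.
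\end{proof}

\section{Conclusions and Open Problems}

On networks of diameter at most $n^{1/4}$, the exponent of directed $\apxMWC$ approaches $1/2$ as the constant ratio grows, at the conjectured rate up to a logarithmic factor. For undirected graphs, algorithms that are optimal in the worst case cannot be upgraded to universally optimal ones at any constant ratio above $2$. Three questions stand out.

\paragraph{The exact directed tradeoff.}
Can the ratio $O(k\log k)$ be improved to $O(k)$, or to the conjectured $k+1$? Our extra factor comes from the number of phases needed to raise $\lambda$ from $n^{\delta^2}$ to $n$ by steps $\lambda\mapsto\lambda^{1+\delta}$.

\paragraph{Large diameter.}
Theorem~\ref{thm:directed} multiplies the whole cost of SSSP by $n^{1/k}$, including its dependence on $D$. It would be useful to make the overhead additive.

\paragraph{The remaining ratios.}
Theorem~\ref{thm:universal} says nothing about $\alpha\leq2$, because Lemma~\ref{lem:growth} needs balls of radius $R$ to be trees. It also says nothing about $\alpha=\Omega(\log n/\log\log n)$. Are there universally optimal algorithms in either range?

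\begin{thebibliography}{CLRS20}
\small

\bibitem[AHL02]{AHL02}
N.~Alon, S.~Hoory, and N.~Linial. The Moore bound for irregular graphs. \emph{Graphs and Combinatorics}, 2002.

\bibitem[CCD+26]{CCD26}
Y.-J.~Chang, Y.~Chen, D.~Dey, Y.~Jiang, G.~Mishra, H.~T.~Nguyen, and M.~Yang. The complexity of distributed minimum weight cycle approximation. arXiv:2603.25368, 2026.

\bibitem[CL21]{CL21}
S.~Chechik and G.~Lifshitz. Optimal girth approximation for dense directed graphs. \emph{SODA}, 2021.

\bibitem[CLM26]{CLM26}
S.~Chechik, G.~Lifshitz, and D.~Mukhtar. Girth approximations in the CONGEST model. arXiv:2603.27601, 2026.

\bibitem[CLRS20]{CLRS20}
S.~Chechik, Y.~P.~Liu, O.~Rotem, and A.~Sidford. Constant girth approximation for directed graphs in subquadratic time. \emph{STOC}, 2020.

\bibitem[Coh98]{Coh98}
E.~Cohen. Fast algorithms for constructing $t$-spanners and paths with stretch $t$. \emph{SIAM Journal on Computing}, 1998.

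\bibitem[DV20]{DV20}
M.~Dalirrooyfard and V.~Vassilevska Williams. Conditionally optimal approximation algorithms for the girth of a directed graph. \emph{ICALP}, 2020.

\bibitem[Erd59]{Erd59}
P.~Erd\H{o}s. Graph theory and probability. \emph{Canadian Journal of Mathematics}, 1959.

\bibitem[ET90]{ET90}
P.~Erd\H{o}s and P.~Tetali. Representations of integers as the sum of $k$ terms. \emph{Random Structures \& Algorithms}, 1990.

\bibitem[FHW12]{FHW12}
S.~Frischknecht, S.~Holzer, and R.~Wattenhofer. Networks cannot compute their diameter in sublinear time. \emph{SODA}, 2012.

\bibitem[HHWZ25]{HHWZ25}
B.~Haeupler, R.~Hlad\'ik, S.~Wang, and Z.~Zhang. Stronger directed low-diameter decompositions with sub-logarithmic diameter and separation. arXiv:2509.24565, 2025.

\bibitem[HRG22]{HRG22}
B.~Haeupler, H.~R\"acke, and M.~Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. \emph{STOC}, 2022.

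\bibitem[HWZ21]{HWZ21}
B.~Haeupler, D.~Wajc, and G.~Zuzic. Universally-optimal distributed algorithms for known topologies. \emph{STOC}, 2021.

\bibitem[HJVX24]{HJVX24}
A.~Harbuzova, C.~Jin, V.~Vassilevska Williams, and Z.~Xu. Improved roundtrip spanners, emulators, and directed girth approximation. \emph{SODA}, 2024. arXiv:2310.20473.

\bibitem[LMR94]{LMR94}
F.~T.~Leighton, B.~M.~Maggs, and S.~B.~Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 1994.

\bibitem[MR24]{MR24}
V.~Manoharan and V.~Ramachandran. Computing minimum weight cycle in the CONGEST model. \emph{PODC}, 2024.

\bibitem[MPX13]{MPX13}
G.~L.~Miller, R.~Peng, and S.~C.~Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.

\bibitem[Nan14]{Nan14}
D.~Nanongkai. Distributed approximation algorithms for weighted shortest paths. \emph{STOC}, 2014.

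\bibitem[PRS+18]{PRS18}
J.~Pachocki, L.~Roditty, A.~Sidford, R.~Tov, and V.~Vassilevska Williams. Approximating cycles in directed graphs: Fast algorithms for girth and roundtrip spanners. \emph{SODA}, 2018.

\bibitem[Pel00]{Pel00}
D.~Peleg. \emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.

\bibitem[Raz92]{Raz92}
A.~A.~Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 1992.

\bibitem[RHM+23]{RHM23}
V.~Rozho\v{n}, B.~Haeupler, A.~Martinsson, C.~Grunau, and G.~Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. \emph{STOC}, 2023. arXiv:2210.16351.

\bibitem[SS13]{SS13}
S.~Schmid and J.~Suomela. Exploiting locality in distributed SDN control. \emph{HotSDN}, 2013.

\bibitem[Sey95]{Sey95}
P.~D.~Seymour. Packing directed circuits fractionally. \emph{Combinatorica}, 1995.

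\end{thebibliography}

\end{document}
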